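\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\begin{center}
{\LARGE\textbf{A Sharp Threshold for Robust Almost Sure Synchronization of Coupled Harmonic Oscillators with Noise and Time Delay}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study harmonic oscillators that follow a leader over a fixed weighted directed graph, with a common constant delay and It\^o white noise on the weight of every arc. Such a network has an explicit index $R$, and $R<1$ is the known test for mean square stability. We prove that synchronization is almost sure and exponential whenever $R\le1$, and that it remains so for all nearby weights and noise intensities. We then show that almost sure synchronization survives all sufficiently small extensions of the network if and only if $R<1$. Here an extension may perturb the parameters and attach weakly coupled oscillators. If the leader is globally reachable and $R\ge1$, an arbitrarily small extension with six new oscillators makes the errors of the original ones unbounded with probability one, for generic initial states. It follows that the constant $1$ in the condition $R\le1$ cannot be increased. The index is evaluated in closed form in some examples.
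\end{abstract}

\section{Introduction}

Identical harmonic oscillators joined by dampers form a basic model of synchronization to a periodic motion. Ren \cite{Ren} analyzed this model on directed graphs. Shang \cite{Shang} added a communication delay and white noise on the weights. He proved that the oscillators follow a globally reachable leader almost surely, provided that a norm inequality holds; see (\ref{shang}) below. The inequality involves a Lyapunov matrix and requires both the delay and the noise to be small. Sufficient conditions for related multi-agent systems with delays and multiplicative noise were later obtained by Zong et al.\ \cite{ZLZ,ZLYWZ}.

Mean square stability is now understood exactly. Appleby, Mao and Riedle \cite{AMR} characterized it for scalar delay equations by means of a renewal equation. Filo and Bamieh \cite{FB} gave a spectral radius criterion for linear systems in feedback with white noise, which allows delays. Recent exact criteria can be found in \cite{AT} and \cite[Section 5.2.1]{Cov}. For the oscillator network, this theory gives a condition $R<1$, which implies almost sure synchronization. It is the best general sufficient condition known to us.

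Almost sure stability is a different matter. Already for one oscillator without delay, it holds on a larger set of parameters than mean square stability \cite{LAM}. With a delay in the noise, even the existence of an exact pathwise growth rate is delicate \cite{Sch}. Wang and Elia \cite{WE} found that the loss of mean square stability makes averaging networks with additive noise fragile, in the sense that L\'evy flights appear. These works do not tell us whether $R=1$ is a threshold for convergence with probability one.

The aim of this paper is to answer that question for the model of \cite{Shang}. Theorem~\ref{t1} gives almost sure exponential synchronization for $R\le1$ and for all nearby weights and intensities. It contains the theorem of \cite{Shang} and covers networks that are unstable in mean square. Theorems~\ref{t2} and~\ref{t3} give a converse: $R<1$ is necessary and sufficient for almost sure synchronization to survive all small extensions of the network, in the sense of Definition~\ref{ext}. To our knowledge these almost sure results are new. The deterministic and mean square criteria in Lemmas~\ref{det} and~\ref{ms} are instances of known methods, and we prove them for completeness.

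Section 2 sets up the model and defines $R$. Section 3 proves convergence, and Section 4 treats robustness and sharpness. Section 5 contains examples, and Section 6 closes the paper.

\section{Problem formulation}

We write $|\cdot|$ for the Euclidean norm, $\|A\|$ for the operator norm of a matrix and $\spr A$ for its spectral radius. Inequalities between vectors or matrices are entrywise. The letters $c,C$ denote positive constants that may change from line to line.

A \emph{network} $\Net$ consists of a leader $0$, followers $1,\dots,n$, a gain $k=\omega^2$ with $\omega>0$, a delay $\tau\ge0$, weights $a_{ij}\ge0$ and intensities $\sigma_{ij}\ge0$. Here $1\le i\le n$, $0\le j\le n$ and $a_{ii}=0$. There is an arc from $j$ to $i$ if $a_{ij}>0$. As in \cite{Shang}, we assume throughout that $\sigma_{ij}>0$ exactly when $a_{ij}>0$. The dynamics is
\[
\ddot x_i(t)+kx_i(t)+\sum_{j=0}^n\big(a_{ij}+\sigma_{ij}\dot w_i(t)\big)\big(\dot x_i(t-\tau)-\dot x_j(t-\tau)\big)=0,\qquad \ddot x_0+kx_0=0,
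\]
in the It\^o sense, where $W=(w_1,\dots,w_n)^T$ is a standard Brownian motion with filtration $(\mathcal F_t)$.

Define the $n\times n$ matrix $M$ by $M_{ii}=\sum_{j=0}^na_{ij}$ and $M_{ij}=-a_{ij}$ for $i\ne j$. Define $N$ in the same way from the $\sigma_{ij}$. In \cite{Shang} these matrices are $L+B$ and $L_\sigma+B_\sigma$. The leader is \emph{globally reachable} if there is a directed path from it to every follower. It is standard that this holds if and only if $M$ is invertible, and hence if and only if $N$ is invertible. The nonzero eigenvalues of $M$ have positive real parts by Gershgorin's theorem.

The errors $r_i=x_i-x_0$ and $v_i=\dot x_i-\dot x_0$ satisfy
\begin{equation}\label{err}
\dd r=v\,\dd t,\qquad \dd v=-[kr(t)+Mv(t-\tau)]\dd t-\diag(y(t))\dd W,\qquad y(t)=Nv(t-\tau).
\end{equation}
In terms of $z=v+\ii\omega r$, this reads
\begin{equation}\label{rot}
e^{-\ii\omega t}z(t)=z(0)-\int_0^te^{-\ii\omega s}\big[Mv(s-\tau)\dd s+\diag(y(s))\dd W(s)\big].
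\end{equation}
The state $X_t=(r(t),v(t+\cdot))$ lies in $\mathcal X=\mathbb R^n\times C([-\tau,0];\mathbb R^n)$, with $\|X_t\|=|r(t)|+\sup_{[t-\tau,t]}|v|$. The initial state $\varphi=X_0$ is deterministic.

We use the following standard facts \cite{Moh}. The process $X_t$ is Markov and linear in $\varphi$, and $\E\sup_{t\le T}\|X_t\|^4\le C_T\|\varphi\|^4$. For fixed $T$, the variable $X_T$ depends continuously on $(M,N)$ in mean square, uniformly for $\|\varphi\|\le1$, by Gronwall's inequality. From (\ref{rot}) and Doob's inequality we also have
\begin{equation}\label{smooth}
\E\|X_\tau\|^2\le C\Big(|z(0)|^2+\int_{-\tau}^0|v|^2\Big).
\end{equation}
The network \emph{synchronizes almost surely} if $|z(t)|\to0$ almost surely for every $\varphi$. It \emph{synchronizes in mean square} if $\E|z(t)|^2\to0$ for every $\varphi$.

To define the index, let $g(t)$ be the matrix whose $j$th column is the velocity in (\ref{err}) without noise, when $r(0)=0$, $v(0)$ is the $j$th unit vector and $v(t)=0$ for $t<0$. Put
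\[
h(t)=Ng(t-\tau),\qquad H(t)=\big(h_{ij}(t)^2\big)_{i,j},\qquad \Gamma(T)=\int_0^TH(t)\dd t .
\]
For finite $T$, the matrix $\Gamma(T)$ is continuous in $(M,N,\tau)$. Consider the condition
\begin{equation}\tag{D}
|\lambda|\cos(\nu\tau)>|\mathrm{Im}\,\lambda|\quad\text{for all eigenvalues $\lambda$ of $M$ and all $\nu>0$ with $|\nu-k/\nu|\le|\lambda|$.}
\end{equation}
Taking $\nu=\omega$, we see that (D) forces $\cos\omega\tau>0$ and global reachability of the leader. Under (D), $g$ decays exponentially by Lemma~\ref{det} below. Plancherel's formula then gives the entries of $\Gamma=\Gamma(\infty)$:
\[
\Gamma_{ij}=\frac1{2\pi}\int_{\mathbb R}\big|[N\hat g(\nu)]_{ij}\big|^2\dd\nu,\qquad
\hat g(\nu)=\big(\ii(\nu-k/\nu)I_n+e^{-\ii\nu\tau}M\big)^{-1}.
\]
The \emph{index} of the network is
\[
R=\spr\Gamma\quad\text{if (D) holds},\qquad R=\infty\quad\text{otherwise}.
\]
Multiplying all intensities by $s>0$ multiplies $R$ by $s^2$.

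A bar denotes expectation, so $(\bar r,\bar v)$ is the solution without noise. Variation of constants gives
\begin{equation}\label{voc}
\begin{split}
v(t)&=\bar v(t)-\int_0^tg(t-s)\diag(y(s))\dd W(s),\\
y(t)&=\bar y(t)-\int_0^th(t-s)\diag(y(s))\dd W(s),
\end{split}
\end{equation}
and a similar formula for $r$. Let $m_i=\E y_i^2$, $m_i^0=\bar y_i^2$ and $\mu(t)=\int_0^tm$. By the It\^o isometry,
\begin{equation}\label{ren}
m=m^0+H*m,\qquad \mu(t)=\int_0^tm^0(s)\dd s+\int_0^t\Gamma(t-s)m(s)\dd s .
\end{equation}

Finally, we specify the perturbations that a network is asked to withstand.

\begin{definition}\label{ext}
A network $\Net'$ with $n'\ge n$ followers and the same $k$ is an $\varepsilon$-extension of $\Net$ if $|\tau'-\tau|\le\varepsilon$ and the following conditions hold, where $a_{ij}=\sigma_{ij}=0$ for $j>n$.
\begin{itemize}
\item[(i)] For each old follower $i\le n$, we have $\sum_{j=0}^{n'}\big(|a'_{ij}-a_{ij}|+|\sigma'_{ij}-\sigma_{ij}|\big)\le\varepsilon$.
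\item[(ii)] For each new follower $i>n$, with $b_i=a'_{i0}$, we have
\[
0<b_i\le\varepsilon,\qquad \sum_{j=1}^{n'}a'_{ij}\le\varepsilon b_i,\qquad \Big(\sum_{j=0}^{n'}\sigma'_{ij}\Big)^2\le\varepsilon b_i .
\]
\end{itemize}
We say that $\Net$ has robust almost sure synchronization if, for some $\varepsilon>0$, all its $\varepsilon$-extensions synchronize almost surely.
\end{definition}

\begin{remark}
Each new oscillator is tied directly to the leader. Its other couplings and its noise variance are small even in comparison with that tie. The number of new oscillators is unrestricted, and it may be zero.
\end{remark}

\section{Convergence analysis}

In this section we prove almost sure synchronization for $R\le1$. We begin with the system without noise, using the classical root crossing method \cite{CG}.

\begin{lemma}\label{det}
All roots of $\det\big((s^2+k)I_n+se^{-s\tau}M\big)=0$ have negative real parts if and only if {\rm(D)} holds. In that case the system without noise is exponentially stable.
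\end{lemma}

\begin{proof}
The last assertion is standard \cite{HV}. For the first, we treat each eigenvalue $\lambda$ separately. If $\lambda=0$, both conditions fail. Let $\lambda=|\lambda|e^{\ii\theta}\ne0$ with $|\theta|<\pi/2$, and put $f_a(s)=s+k/s+a\lambda e^{-s\tau}$ for $0<a\le1$. The roots belonging to $\lambda$ are the zeros of $f_1$. The inequality in (D) is equivalent to
\begin{equation}\label{cos}
\cos(\nu\tau\pm\theta)>0\quad\text{on the interval }\mathcal I=\{\nu>0:|\nu-k/\nu|\le|\lambda|\}.
\end{equation}
If $\tau=0$, both conditions hold, because $\mathrm{Re}(s+k/s)$ has the sign of $\mathrm{Re}\,s$. So let $\tau>0$.

Zeros of $f_a$ with $\mathrm{Re}\,s\ge0$ lie in the compact set $|s+k/s|\le a|\lambda|$, which shrinks to $\{\pm\ii\omega\}$ as $a\to0$. The zeros near these two points are
\begin{equation}\label{near}
\pm\ii\omega-\tfrac12a\lambda e^{\mp\ii\omega\tau}+O(a^2).
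\end{equation}
An imaginary zero $\pm\ii\nu$ requires $\nu\in\mathcal I$ and $\cos(\nu\tau\mp\theta)=0$. Thus (\ref{cos}) gives stability for small $a$ and excludes crossings up to $a=1$.

Conversely, suppose that $f_1$ has no zero with $\mathrm{Re}\,s\ge0$. At a zero $s=\ii\nu$ of $f_a$, put $\tilde\nu=\nu-k/\nu\ne0$. Then $f_a'(s)=1+k/\nu^2+\ii\tau\tilde\nu\ne0$ and
\[
\mathrm{Re}\,\frac{\dd s}{\dd a}=\frac{\tau\tilde\nu^2}{a|f_a'(s)|^2}>0 .
\]
Zeros therefore cross only from left to right, and no $f_a$ has a zero with $\mathrm{Re}\,s\ge0$. By (\ref{near}), $\cos(\omega\tau\pm\theta)\ge0$. These inequalities are strict, since our assumption on $f_1$ persists under small changes of $\theta$. If $\cos(\nu\tau-\theta)$ vanished on $\mathcal I$, then at a zero nearest to $\omega$ we would have $\sin(\nu\tau-\theta)=\mathrm{sign}\,\tilde\nu$. This gives $f_a(\ii\nu)=0$ for $a=|\tilde\nu|/|\lambda|$, a contradiction. The other sign is treated with $-\ii\nu$.
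\end{proof}

The next lemma is the mean square criterion of \cite{AMR,FB} in the form that we need.

\begin{lemma}\label{ms}
The following are equivalent:
\begin{itemize}
\item[(a)] $R<1$;
\item[(b)] there are $C,\gamma>0$ with $\E\|X_t\|^2\le Ce^{-\gamma t}\|\varphi\|^2$ for all $t$ and $\varphi$;
\item[(c)] the network synchronizes in mean square;
\item[(d)] $\E\int_0^\infty|v|^2<\infty$ for every $\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (a). For small $\gamma>0$, the matrix $\int_0^\infty e^{\gamma t}H$ has spectral radius below one. Hence (\ref{ren}) gives $\int_0^\infty e^{\gamma t}|m|\le C\|\varphi\|^2$. Variation of constants yields $\E|z(t)|^2\le Ce^{-\gamma t}\|\varphi\|^2$, and (b) follows from (\ref{smooth}) and the Markov property. Clearly (b) implies (c) and (d).

Assume (c) or (d). For every $\varphi$, the mean $\bar v$ tends to zero or is square integrable. This excludes characteristic roots with $\mathrm{Re}\,s\ge0$, so (D) holds and $N$ is invertible. Choose $\varphi$ with $y(0)=(1,\dots,1)^T$, and a nonzero $\kappa\ge0$ with $\kappa^T\Gamma=R\kappa^T$. By (\ref{ren}),
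\[
\int_0^t\kappa^T\big(\Gamma-\Gamma(t-s)\big)m(s)\dd s=\int_0^t\kappa^Tm^0+(R-1)\kappa^T\mu(t).
\]
The left side tends to zero, because $\Gamma-\Gamma(t)$ decays exponentially while $m$ tends to zero or is integrable. The first term on the right is positive and nondecreasing. Thus $R<1$.
\end{proof}

At $R=1$ the second moment no longer decays. We show that the first moment still does. The device of taking the square root of a nonnegative martingale goes back to Kakutani \cite{Kak}.

\begin{lemma}\label{crit}
If the graph on the followers is strongly connected and $R=1$, then $\sup_{\|\varphi\|\le1}\E\|X_t\|\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale.} Since $h(\tau)=N$ and $h$ is right continuous, $\Gamma_{ij}>0$ whenever $N_{ij}\ne0$. Thus $\Gamma$ is irreducible, and $\kappa^T\Gamma=\kappa^T$ for some $\kappa>0$. Let $\mathcal H$ be $L^2(\mathbb R_+;\mathbb R^n)$ with $\|f\|_{\mathcal H}^2=\sum_i\kappa_i\int f_i^2$. The columns $h_j$ of $h$ satisfy $\|h_j\|_{\mathcal H}^2=\kappa_j$. Define $V(\varphi)=\|\bar y\|_{\mathcal H}^2$.

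As $N$ is invertible, $V(\varphi)\ge c\int_{-\tau}^\infty|\bar v|^2$. By (\ref{rot}), $\mathrm{Re}(e^{\ii\omega t}z(0))$ differs from $\bar v(t)$ by at most $CV(\varphi)^{1/2}$ on $[0,2\pi/\omega]$. Integrating over this period bounds $|z(0)|^2$ by $CV(\varphi)$. Together with (\ref{smooth}) and Lemma~\ref{det}, this gives
\begin{equation}\label{coer}
\E\|X_\tau\|^2\le CV(\varphi),\qquad V(\varphi)\le C\|\varphi\|^2 .
\end{equation}

Consider the $\mathcal H$-valued martingale
\[
\Xi_t=\bar y-\sum_j\int_0^th_j(\cdot-s)y_j(s)\dd w_j(s).
\]
By (\ref{voc}), $\Xi_t(u)=\E[y(u)\mid\mathcal F_t]$. The Markov property gives $\|\Xi_t\|_{\mathcal H}^2=\sum_j\kappa_j\int_0^ty_j^2+V(X_t)$. On comparing this with It\^o's formula for $\|\Xi_t\|_{\mathcal H}^2$, the time integrals cancel and we obtain
\[
V(X_t)=V(\varphi)-2\sum_j\int_0^tL_jy_j\,\dd w_j,\qquad L_j(t)=\langle\Xi_t,h_j(\cdot-t)\rangle_{\mathcal H}.
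\]
Fourth moments are finite, so $V(X_t)$ is a martingale.

\emph{Step 2: the martingale is not constant.} Put $T_0=\tau+1$ and
\[
\psi(\varphi)=V(\varphi)^{1/2}-\E V(X_{T_0})^{1/2}.
\]
This function is continuous on $\mathcal X$, and it is nonnegative by Jensen's inequality. We claim that it vanishes only at $\varphi=0$. If $\psi(\varphi)=0$, then $V(X_{T_0})$ is almost surely constant. Hence $L_jy_j=0$ on $[0,T_0]$ for all $j$. Now
\[
L_j(t)=\langle\bar y,h_j(\cdot-t)\rangle_{\mathcal H}-\sum_i\int_0^tc_{ij}(t-s)y_i(s)\dd w_i(s),\qquad c_{ij}(u)=\langle h_i,h_j(\cdot-u)\rangle_{\mathcal H}.
\]
On $[0,\infty)$, the functions $\bar v$ and $g$ are Lipschitz and $g$ is integrable. So the first term and the $c_{ij}$ are Lipschitz on $[0,\infty)$. By the stochastic Fubini theorem, $L_j$ is a continuous semimartingale whose quadratic variation has density
\[
\sum_ic_{ij}(0)^2y_i^2\ge\kappa_j^2y_j^2 .
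\]
On an interval where $y_j\ne0$, the process $L_j$ would vanish while its quadratic variation increased. This is impossible. Hence $y=0$ on $[0,T_0]$, so $v=0$ on $[-\tau,1]$, and (\ref{err}) gives $\varphi=0$.

\emph{Step 3: uniform decay.} Let $\|\varphi\|\le1$. By (\ref{coer}) and the martingale property, $\sup_t\E\|X_t\|^2\le C$. By (\ref{rot}) and Kolmogorov's criterion, the laws of $X_\tau$ are tight when the initial state ranges over a bounded set. The Markov property then shows that the laws of $X_t$, for $t\ge\tau$ and $\|\varphi\|\le1$, form a tight family.

Given $\epsilon>0$, choose a compact set $\mathcal K\subset\mathcal X$ of probability at least $1-\epsilon$ under all these laws. By Step 2, $\psi\ge c_\epsilon>0$ on $\mathcal K\cap\{V\ge\epsilon^2\}$. Telescoping gives
\[
\sum_{j\ge1}\E\psi(X_{jT_0})\le V(\varphi)^{1/2}\le C .
\]
So there is a $j$ with $1\le j\le1+C/(\epsilon c_\epsilon)$ and $\PP(V(X_{jT_0})\ge\epsilon^2)\le2\epsilon$. For this $j$, the Cauchy--Schwarz inequality gives $\E V(X_{jT_0})^{1/2}\le\epsilon+C\sqrt\epsilon$. Since $\E V(X_t)^{1/2}$ is nonincreasing, it tends to zero uniformly in $\varphi$. Finally, $\E\|X_{t+\tau}\|\le C\,\E V(X_t)^{1/2}$ by (\ref{coer}).
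\end{proof}

We can now state the first main result.

\begin{theorem}\label{t1}
Suppose that $R\le1$. Then there are $C,\gamma>0$ such that, for every $\varphi$,
\[
\E\|X_t\|\le Ce^{-\gamma t}\|\varphi\|\quad(t\ge0),\qquad \limsup_{t\to\infty}\frac1t\log\|X_t\|\le-\gamma\quad\text{almost surely}.
\]
The same conclusions hold for every network with the same $n,k,\tau$ whose matrices are sufficiently close to $M$ and $N$.
\end{theorem}

\begin{proof}
Order the strongly connected components of the follower graph so that $M$ and $N$ are block triangular. Then $g$, $h$ and $\Gamma$ are block triangular too. Each diagonal block belongs to the network obtained from one component by letting all arcs that enter it start at the leader. These networks satisfy (D) and have index at most one. By Lemmas~\ref{ms} and~\ref{crit}, there is a common $T$ such that $\E\|X_T\|\le\frac12\|\varphi\|$ in each of them.

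In the whole network, let $\mathbf e_j$ be the vector of the expected norms of the states of the components at time $jT$. Linearity and the Markov property give $\mathbf e_{j+1}\le A\mathbf e_j$, where $A$ is nonnegative and triangular with diagonal entries $\frac12$. Since $A^j\to0$, there is a $T'$ with $\E\|X_{T'}\|\le\frac14\|\varphi\|$ for all $\varphi$.

For all nearby matrices, the last inequality holds with $\frac12$ in place of $\frac14$. Iteration gives
\[
\E\sup_{jT'\le t\le(j+1)T'}\|X_t\|\le C2^{-j}\|\varphi\| .
\]
This is the moment bound with $\gamma=(\log2)/T'$. The almost sure bound follows from the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
Theorem~\ref{t1} contains \cite[Theorem 1]{Shang}. Let $\xi=(r^T,v^T)^T$, and write the drift in (\ref{err}) as $A_0\xi(t)+A_1\xi(t-\tau)$, with $r(t)=r(0)$ for $t<0$. The hypothesis of \cite{Shang} is
\begin{equation}\label{shang}
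\|N\|^2\|P\|+2\|PA_1\|\,d<\lambda_{\min}(Q),\qquad d^2=8\tau^2\big[\max(k,1)^2+\|M\|^2\big]+2\tau\|N\|^2,
\end{equation}
where $P,Q$ are positive definite and $P(A_0+A_1)+(A_0+A_1)^TP=-Q$. Write $\|f\|_T^2=\E\int_0^T|f|^2$. Integrating (\ref{err}) over $[t-\tau,t]$ gives $\|\xi-\xi(\cdot-\tau)\|_T\le C_\varphi+d\|\xi\|_T$. It\^o's formula for $\xi^TP\xi$ then gives
\[
\lambda_{\min}(Q)\|\xi\|_T^2\le C_\varphi+\|N\|^2\|P\|\,\|\xi\|_T^2+2\|PA_1\|\,\|\xi\|_T\big(C_\varphi+d\|\xi\|_T\big).
\]
Under (\ref{shang}), $\|\xi\|_T$ is therefore bounded in $T$, and $R<1$ by Lemma~\ref{ms}.
\end{remark}

\begin{remark}
Take any network satisfying {\rm(D)} and multiply its intensities by $s>0$. Mean square synchronization holds exactly for $s<R^{-1/2}$. By Theorem~\ref{t1}, almost sure synchronization holds for all $s<s_*$, with some $s_*>R^{-1/2}$. The improvement over the mean square criterion is thus strict on every such network.
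\end{remark}

\section{Robustness analysis}

We now determine which networks have robust almost sure synchronization. Sufficiency rests on a small gain estimate that is uniform in the number of new oscillators.

\begin{lemma}\label{rob}
If $R<1$, there is an $\varepsilon>0$ such that every $\varepsilon$-extension has index less than one.
\end{lemma}

\begin{proof}
Consider an $\varepsilon$-extension with $\varepsilon$ small. Keep the notation $\|f\|_T^2=\E\int_0^T|f|^2$, and let $S=\max_{j\le n'}\|v_j(\cdot-\tau')\|_T$. In this proof $C$ depends only on $\Net$. The constant $C_\varphi$ may also depend on the extension and the initial state, but not on $T$.

The old followers obey (\ref{err}) with delay $\tau'$, with a term $f$ added to $Mv(t-\tau')$ and a term $\tilde f$ added to $y$. By Definition~\ref{ext}, $\|f_i\|_T$ and $\|\tilde f_i\|_T$ are at most $2\varepsilon S$. Condition (D) is open in the delay. For $\tau'$ near $\tau$, the function $\hat g$ is jointly continuous in $(\nu,\tau')$ and bounded by $C/(1+|\nu|)$. Hence $\Gamma$ is continuous in $\tau'$, and there are $\kappa>0$ and $\theta\in(0,1)$ with $\kappa^T\Gamma\le\theta^2\kappa^T$ for all such $\tau'$.

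Use the norm $(\sum_{i\le n}\kappa_i\|y_i\|_T^2)^{1/2}$. In the variation of constants formula for $y$, the stochastic integral has norm at most $\theta$ times that of $y$. By Plancherel's formula, the remaining terms have norm at most $C_\varphi+C\varepsilon S$. This bounds $y$, and the formula for $v$ then gives
\[
\|v_i\|_T\le C_\varphi+C\varepsilon S\qquad(i\le n).
\]

A new follower, with $b=b_i$, satisfies
\[
\dd v_i=-[kr_i+bv_i(t-\tau')+f_i]\dd t-y_i\dd w_i,\qquad \|f_i\|_T\le2\varepsilon bS,\qquad\|y_i\|_T\le2\sqrt{\varepsilon b}\,S .
\]
Since $\cos\omega\tau>0$, the $1\times1$ matrix $b$ satisfies (D) with delay $\tau'$ when $\varepsilon$ is small. With $\tilde\nu=\nu-k/\nu$, we also have
\[
|\ii\tilde\nu+be^{-\ii\nu\tau'}|^2\ge c(\tilde\nu^2+b^2).
\]
For $|\tilde\nu|\ge2b$ this follows from the triangle inequality. Otherwise $|\nu|$ is close to $\omega$, and the real part is at least $cb$. So the scalar response $g_b$ satisfies $\sup|\hat g_b|\le C/b$. As $\dd\tilde\nu/\dd\nu\ge1$ on each half-line, it also satisfies $\int g_b^2\le C/b$. Therefore
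\[
\|v_i\|_T\le C_\varphi+C\sqrt\varepsilon\,S\qquad(i>n).
\]
Altogether $S\le C_\varphi+C\sqrt\varepsilon\,S$. For small $\varepsilon$, this bounds $S$ uniformly in $T$, and Lemma~\ref{ms} applies.
\end{proof}

For necessity, we first observe that $R>1$ can be detected in finite time, even when (D) fails.

\begin{lemma}\label{fin}
If the leader is globally reachable and $1<R\le\infty$, then $\spr\Gamma(T)>1$ for all large $T$.
\end{lemma}

\begin{proof}
Under (D), this follows from $\Gamma(T)\to\Gamma$. Otherwise (D) fails for the diagonal block of some strongly connected component, and we may restrict attention to that block. By Lemma~\ref{det}, the Laplace transform $s((s^2+k)I+se^{-s\tau}M)^{-1}$ of $g$ has a pole with $\mathrm{Re}\,s\ge0$. The transform of an $L^2$ function is analytic and $O((\mathrm{Re}\,s)^{-1/2})$ on $\mathrm{Re}\,s>0$. Hence $g\notin L^2$. Since $N$ is invertible, some entry of $\Gamma(T)$ tends to infinity.

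The matrices $\Gamma(T)$ increase with $T$ and are irreducible for $T>\tau$. So this entry lies on a fixed cycle of positive entries. The spectral radius is at least the geometric mean along that cycle, and therefore tends to infinity.
\end{proof}

We now construct a destabilizing extension. Assume for the moment that $\tau>0$ and $\spr\Gamma(T_1)>1$, where $T_1\ge2\tau$ is a multiple of $\tau$. For $0<\eta\le\delta\le\frac12$, add six followers $\alpha_l,\beta_l$ ($l=1,2,3$) and the following arcs.
\begin{center}
\begin{tabular}{llcc}
\hline
from & to & weight & intensity\\
\hline
$\alpha_l$ & each old follower & $\delta$ & $\delta$\\
leader & $\alpha_l$ & $\delta$ & $\delta$\\
$\beta_l$ & $\alpha_l$ & $\delta^2$ & $\delta$\\
leader & $\beta_l$ & $\eta^2$ & $\delta\eta$\\
each old follower & $\beta_l$ & $\delta\eta^2/n$ & $\delta^2\eta/n$\\
\hline
\end{tabular}
\end{center}
This is a $6\delta$-extension. Its matrices are marked by primes. Put $Z=(z_{\beta_1},z_{\beta_2},z_{\beta_3})\in\mathbb C^3$ and
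\[
Y(t)=\frac\delta n\sum_{i=1}^nv_i(t-\tau),\qquad u_l(t)=(1+\delta)v_{\beta_l}(t-\tau)-Y(t),\qquad u=(u_1,u_2,u_3).
\]
Then $y_{\beta_l}=\delta\eta u_l$ and
\begin{equation}\label{slow}
\dd z_{\beta_l}=\ii\omega z_{\beta_l}\dd t-u_l\,(\eta^2\dd t+\delta\eta\,\dd w_{\beta_l}).
\end{equation}

The idea is as follows. The relays $\alpha_l$ turn the amplitude of $Z$ into noise, the old network amplifies its second moment, and the result drives the three slow oscillators $\beta_l$ through independent Brownian motions. Noise of equal strength in three orthogonal directions tends to increase $\log|Z|$. This last effect is classical for equations without delay \cite{Kha,Mao}. Our task is to show that amplification in mean square is enough to trigger it along almost every path.

At $\eta=0$, an impulse at an old follower does not reach the new ones. The block of $\Gamma'(T_1)$ indexed by the old followers is then the matrix $\Gamma(T_1)$ of the pair $(M+3\delta I_n,N+3\delta I_n)$. Fix any $\delta$ so small that its spectral radius exceeds one. By continuity, for all small $\eta$ this block dominates a fixed matrix $\Gamma_0\ge0$ with $\Lambda=\spr\Gamma_0>1$. In the next three lemmas and in the proof of Theorem~\ref{t2}, the constants $c,C$ do not depend on $\eta$, on the initial state or on the number $K$.

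\begin{lemma}\label{amp}
For every $K>0$ there are an integer $\ell\ge1$ and an $\eta_0>0$ such that, for $\eta\le\eta_0$ and every initial state,
\[
\E\int_0^{\ell\tau}|u|^2\ge K\ell\,|Z(0)|^2 .
\]
\end{lemma}

\begin{proof}
Let $I(t)=\E\int_0^t|u|^2$. Fix $l$ and write $\alpha=\alpha_l$, $\beta=\beta_l$. We have $2v_\alpha(t)-v_\beta(t)=y_\alpha(t+\tau)/\delta$, and the means satisfy
\[
\frac{\dd}{\dd t}(2\bar v_\alpha-\bar v_\beta)+k(2\bar r_\alpha-\bar r_\beta)=-(\delta-\delta^2)\bar v_\beta(t-\tau)-(1+\delta)\bar y_\alpha(t)+\eta^2\bar u_l(t).
\]
Multiply by $\dot\chi$, where $\chi\in C_c^\infty(\tau,2\tau)$, and integrate by parts:
\[
\frac1\delta\int\bar y_\alpha(t+\tau)(\ddot\chi+k\chi)\dd t=\int\big[(\delta-\delta^2)\bar v_\beta(t-\tau)+(1+\delta)\bar y_\alpha(t)-\eta^2\bar u_l(t)\big]\dot\chi\,\dd t .
\]
By (\ref{slow}), $\bar v_\beta(t)$ differs on $[0,\tau]$ from $\mathrm{Re}(e^{\ii\omega t}z_\beta(0))$ by at most $C\eta^2I(\tau)^{1/2}$. Consequently,
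\[
\Big|\int\mathrm{Re}\big(e^{\ii\omega(t-\tau)}z_\beta(0)\big)\dot\chi(t)\dd t\Big|^2\le C_\chi\big(\mu_\alpha(3\tau)+\eta^4I(3\tau)\big).
\]
A nonzero sinusoid is not constant on an interval. Hence two suitable test functions give linearly independent real functionals of $z_\beta(0)$. Summing over $l$, we get
\begin{equation}\label{relay}
\sum_l\mu_{\alpha_l}(3\tau)\ge c|Z(0)|^2-\eta^4I(3\tau).
\end{equation}

Next, (\ref{ren}) implies $\mu(t+T_1)\ge\Gamma'(T_1)\mu(t)$. On $[0,\tau]$ the response matrix of any network with delay $\tau$ is $\cos(\omega t)$ times the identity. Therefore $\Gamma'(T_1)_{ij}\ge c(N'_{ij})^2$. Starting at $t=3\tau$, apply the inequality for $\mu$ once from the relays to the old followers, $j$ times within the old followers, and once from them to the $\beta_l$. The sum of the entries of $\Gamma_0^j$ is at least $\Lambda^j$. With $\ell\tau=3\tau+(j+2)T_1$, we obtain
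\[
\delta^2\eta^2I(\ell\tau)=\sum_l\mu_{\beta_l}(\ell\tau)\ge c\eta^2\Lambda^j\sum_l\mu_{\alpha_l}(3\tau).
\]
Together with (\ref{relay}), this gives $(1+C\Lambda^j\eta^4)I(\ell\tau)\ge c\Lambda^j|Z(0)|^2$. Since $\ell$ grows linearly in $j$, we can choose $j$ with $c\Lambda^j\ge2K\ell$. Then choose $\eta_0$ with $C\Lambda^j\eta_0^4\le1$.
\end{proof}

We next follow $Z$ over intervals of length $\tau$. Let $Z_j=Z(j\tau)$, and let a subscript $j$ on $\E$, $\PP$ or $\mathrm{Var}$ denote conditioning on $\mathcal F_{j\tau}$. With all norms taken in $L^2(j\tau,(j+1)\tau)$, define
\[
q_j=\frac{\eta\|u\|}{|Z_j|},\qquad p_j=\frac{\eta\|\mathrm{Re}\,Z(\cdot-\tau)\|}{|Z_j|},\qquad s_j=\frac{\eta\|Y\|}{|Z_j|}.
\]
Because of the delay, these three numbers are $\mathcal F_{j\tau}$-measurable. Put $\hat q_j=\min(q_j,1)$, $\hat p_j=\min(p_j,1)$ and $\Delta_j=\log(|Z_{j+1}|/|Z_j|)$.

\begin{lemma}\label{step}
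Let $\eta$ be sufficiently small and $Z_0\ne0$. Then almost surely $Z_j\ne0$ for all $j$, and
\begin{align}
\E_j\Delta_j&\ge c\hat q_j^2-C\hat p_j^2-C\eta^2,\qquad \mathrm{Var}_j\,\Delta_j\le C,\label{s1}\\
\E_j\hat p_{j+1}^2&\le C\eta^2+C\eta^{1/8}\hat q_j^2,\label{s2}\\
\PP_j\big(|Z_{j+1}|>(1+a)|Z_j|\big)&\le Ca^{-2}\hat q_j^2\qquad(0<a\le1).\label{s3}
\end{align}
\end{lemma}

\begin{proof}
We use two elementary facts. First, a Gaussian vector $\Theta$ in $\mathbb R^6$, with any mean and with $\E|\Theta|^2>0$, satisfies
\begin{equation}\label{g1}
\PP\big(|\Theta|\le a(\E|\Theta|^2)^{1/2}\big)\le Ca\qquad(a>0).
\end{equation}
Indeed, some coordinate carries at least one sixth of the second moment, and real Gaussian laws with second moment one have uniformly bounded densities on $[-\frac12,\frac12]$. Second, a standard normal variable $\xi$ satisfies
\begin{equation}\label{g2}
\E\log|1+a\xi|\ge-Ca^2\qquad(a\ge0).
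\end{equation}
On the symmetric event $|a\xi|\le\frac12$, use $\log(1+x)\ge x-x^2$. The complement has probability at most $Ca^4$, and there we use the Cauchy--Schwarz inequality. The negative part of the logarithm is bounded in $L^2$, because the densities of $1+a\xi$ are uniformly bounded on $[-\frac12,\frac12]$.

Assume inductively that $Z_j\ne0$. Condition on $\mathcal F_{j\tau}$ and drop the index $j$ from $p,q,s,\Delta,\E,\PP$. By (\ref{slow}), for $0\le t\le\tau$,
\[
\Theta(t):=e^{-\ii\omega t}Z(j\tau+t)/|Z_j|=\zeta+D(t)+G(t).
\]
Here $|\zeta|=1$, the function $D$ is deterministic with $|D|\le\sqrt\tau\,\eta q$, and $G$ is a centered Gaussian martingale with three independent complex components. They satisfy $\E|G_l(\tau)|^2=\delta^2q_{(l)}^2$, where $q_{(l)}=\eta\|u_l\|/|Z_j|$. Doob's inequality gives
\begin{equation}\label{four}
\E\sup_{t\le\tau}|D(t)+G(t)|^4\le Cq^4,
\end{equation}
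and (\ref{s3}) follows from Chebyshev's inequality.

Write $\Theta=\Theta(\tau)$ and $\bar\Theta=\zeta+D(\tau)$. If $\sqrt\tau\,\eta\le\delta/2$, then $\E|\Theta|^2=|\bar\Theta|^2+\delta^2q^2$ lies between $c(1+q)^2$ and $C(1+q)^2$. By (\ref{g1}), $\Theta\ne0$ almost surely and
\begin{equation}\label{neg}
\E\Big(\frac{1+q}{|\Theta|}\Big)^{1/2}\le C,\qquad \E\big(\Delta-\log(1+q)\big)^2\le C .
\end{equation}
This proves the variance bound. It also gives a constant $q_*\ge1$ such that $\E\Delta\ge1$ when $q\ge q_*$. It remains to prove (\ref{s1}) for $q\le q_*$. For small $\eta$ we then have $\frac12\le|\bar\Theta|\le2$ and $\log|\bar\Theta|\ge-C\eta q$.

Suppose first that $q<100p$. Project $\Theta$ on the direction of $\bar\Theta$ in $\mathbb R^6$ and use (\ref{g2}). This gives $\E\Delta\ge-C\eta q-Cq^2$. Since $q\le\min(100p,q_*)\le C\hat p$, inequality (\ref{s1}) follows.

Suppose next that $q\ge100p$. Each $q_{(l)}$ differs from $s$ by at most $2p$, so
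\[
\max_lq_{(l)}^2\le(q/\sqrt3+4p)^2\le\tfrac25q^2 .
\]
The real covariance matrix $\Sigma$ of $G(\tau)$ is block diagonal, and its blocks have traces $\delta^2q_{(l)}^2$. Hence $\|\Sigma\|\le\frac25\tr\Sigma$. For $F_a(x)=\frac12\log(a+|x|^2)$ with $a>0$, it follows that
\[
\tr\big(\Sigma\nabla^2F_a(x)\big)=\frac{\tr\Sigma}{a+|x|^2}-\frac{2x^T\Sigma x}{(a+|x|^2)^2}\ge\frac{\tr\Sigma}{5(a+|x|^2)} .
\]
By the heat equation and Jensen's inequality, for $0<t\le1$,
\[
\frac{\dd}{\dd t}\E F_a\big(\bar\Theta+\sqrt t\,G(\tau)\big)\ge\frac{\tr\Sigma}{10(a+|\bar\Theta|^2+\tr\Sigma)} .
\]
Integrate over $t$ and let $a\downarrow0$. Since $\tr\Sigma=\delta^2q^2\le\delta^2q_*^2$, we get $\E\Delta\ge cq^2-C\eta q$. Young's inequality now gives (\ref{s1}).

Finally, $p_{j+1}\le\sqrt\tau\,\eta\sup_t|\Theta(t)|/|\Theta|$. On the event $\sup|D+G|\le\frac12$, this is at most $3\sqrt\tau\,\eta$. By (\ref{four}), the complementary event has probability at most $C\hat q^4$. Moreover, (\ref{four}), (\ref{neg}) and the Cauchy--Schwarz inequality give
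\[
\E\hat p_{j+1}^4\le\E p_{j+1}^{1/4}\le C\eta^{1/4}.
\]
One more application of the Cauchy--Schwarz inequality, on the complementary event, proves (\ref{s2}).
\end{proof}

The second moment in Lemma~\ref{amp} could come from very rare events. The next lemma shows that enough of it survives truncation, uniformly in the initial state.

\begin{lemma}\label{block}
Let $K>0$, and let $\ell$ be as in Lemma~\ref{amp}. For all sufficiently small $\eta$ and every initial state with $Z_0\ne0$,
\[
S:=\sum_{j=0}^{\ell-1}\E\hat q_j^2\ge\frac{K\ell\eta^2}{16}.
\]
\end{lemma}

\begin{proof}
By linearity we may assume $|Z_0|=1$. Let $U=\int_0^{\ell\tau}|u|^2$, so that $\E U\ge K\ell$. By (\ref{rot}) and induction on $j$, the solution on $[0,j\tau]$ belongs to the sum of the Wiener chaoses of orders at most $j$. Every variable $F$ in the sum of the chaoses of orders at most $\ell$ satisfies $\E F^4\le C_\ell(\E F^2)^2$, where $C_\ell$ depends only on $\ell$ \cite[Theorem 5.10]{Jan}. Minkowski's inequality therefore gives $\E U^2\le C_\ell(\E U)^2$.

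Put $A=2C_\ell K\ell$. Applying $\min(x,A)\ge x-x^2/A$ to $x=K\ell U/\E U\le U$, we find
\[
\E\min(U,A)\ge K\ell/2 .
\]
Let $B$ be the event that $|Z_j|\le2$ for all $j<\ell$. By (\ref{s3}) with $1+a=2^{1/\ell}$, we have $\PP(B^c)\le C'_\ell S$. If $\eta^2A\le4$, then on $B$
\[
\sum_{j<\ell}\hat q_j^2\ge\min\Big(\frac{\eta^2U}4,1\Big)\ge\frac{\eta^2}4\min(U,A).
\]
Thus $S\ge\frac14\eta^2(K\ell/2-AC'_\ell S)$. The claim follows once $\eta^2AC'_\ell\le4$.
\end{proof}

We are ready for the second main result.

\begin{theorem}\label{t2}
Suppose that the leader is globally reachable and $1\le R\le\infty$. For every $\varepsilon>0$ there is an $\varepsilon$-extension with $n+6$ followers in which
\[
\limsup_{t\to\infty}\frac1t\log\max_{1\le i\le n}|v_i(t)|>0\quad\text{almost surely},
\]
for every initial state outside a closed subspace of codimension six. If $R>1$ and $\tau>0$, the extension can be chosen to leave the delay and all the original weights and intensities unchanged.
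\end{theorem}

\begin{proof}
If $R=1$, first multiply the intensities by a factor slightly larger than one. Lemma~\ref{fin} then gives $\spr\Gamma(T)>1$ for some $T$. If $\tau=0$, replace it by a small positive delay, which preserves this inequality. These changes can be made within an $\varepsilon/2$-extension. Now apply the construction above with $6\delta\le\varepsilon/2$. The excluded subspace is $\{Z_0=0\}$.

Let $Z_0\ne0$, and put
\[
Q_J=\frac1J\sum_{j<J}\hat q_j^2,\qquad P_J=\frac1J\sum_{j<J}\hat p_j^2 .
\]
Averages of martingale differences with bounded second moments tend to zero almost surely. We apply this fact to (\ref{s1}), to (\ref{s2}), and to consecutive blocks of $\ell$ steps. Lemma~\ref{block} applies to each block by the Markov property. Almost surely, as $J\to\infty$,
\begin{align*}
J^{-1}\log|Z_J|&\ge cQ_J-C(P_J+\eta^2)-o(1),\\
P_J&\le C\eta^2+C\eta^{1/8}Q_J+o(1),\\
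Q_J&\ge K\eta^2/16-o(1).
\end{align*}
The last two lines give $P_J+\eta^2\le C(K^{-1}+\eta^{1/8})Q_J+o(1)$. Recall that $c$ and $C$ do not depend on $K$ or $\eta$. Choosing first $K$ large and then $\eta$ small, we obtain
\begin{equation}\label{grow}
\liminf_{J\to\infty}\frac1J\log|Z_J|>0,\qquad \liminf_{J\to\infty}(Q_J-8P_J)>0\qquad\text{almost surely}.
\end{equation}

It remains to pass from $Z$ to the old followers. From $q_j\le2p_j+\sqrt3\,s_j$ we get $\hat q_j^2\le8\hat p_j^2+6s_j^2$. By the second part of (\ref{grow}), $s_j$ does not tend to zero. So, along a subsequence, the norm of $Y$ in $L^2(j\tau,(j+1)\tau)$ is at least a fixed positive multiple of $|Z_j|$. The first part of (\ref{grow}) and the definition of $Y$ finish the proof.
\end{proof}

\begin{theorem}\label{t3}
A network has robust almost sure synchronization if and only if $R<1$, that is, if and only if {\rm(D)} holds and $\spr\Gamma<1$. Equivalently, it synchronizes in mean square.
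\end{theorem}

\begin{proof}
If $R<1$, combine Lemma~\ref{rob} with Theorem~\ref{t1}. If $R\ge1$ and the leader is globally reachable, use Theorem~\ref{t2}. If the leader is not globally reachable, then $R=\infty$, and the followers that it cannot reach receive arcs only from each other. Their errors can perform a common nonzero free oscillation, so the network itself fails to synchronize. The last assertion is Lemma~\ref{ms}.
\end{proof}

We deduce that the constant in Theorem~\ref{t1} is optimal, even when no robustness is required.

\begin{corollary}\label{sharp}
Let $k,\tau>0$ satisfy $\cos(\sqrt k\,\tau)>0$, and let $R_0>1$. There is a network with these $k$ and $\tau$, with seven followers and with index less than $R_0$, which does not synchronize almost surely.
\end{corollary}

\begin{proof}
Take one follower whose weight is so small that (D) holds, and choose its intensity so that $1<R<R_0$. Let $\Net'$ be an $\varepsilon$-extension from Theorem~\ref{t2} with the same delay. Dividing all intensities by $\sqrt{R_0}$ turns $\Net'$ into an $\varepsilon$-extension of a fixed network of index $R/R_0<1$. By Lemma~\ref{rob}, the index of $\Net'$ is less than $R_0$ when $\varepsilon$ is small.
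\end{proof}

\section{Numerical examples}

We evaluate the index in some cases and compare it with (\ref{shang}).

First, consider one follower with weight $b$ and intensity $\sigma$. Put $\nu_\pm=(\sqrt{b^2+4k}\pm b)/2$. Condition (D) says that, for some integer $j\ge0$,
\[
(2j-\tfrac12)\pi<\nu_-\tau\qquad\text{and}\qquad\nu_+\tau<(2j+\tfrac12)\pi .
\]
In this case $R=\sigma^2\Phi(b)$, where
\begin{equation}\label{phi}
\Phi(b)=\int_0^\infty g^2=\frac{\nu_+\tan\big(\frac\pi4+\frac{\nu_+\tau}2\big)+\nu_-\tan\big(\frac\pi4-\frac{\nu_-\tau}2\big)}{2b\sqrt{b^2+4k}} .
\end{equation}
To see this for $\tau>0$, let $\varrho(t)=\int_0^tg$ and $F(t)=\int_0^\infty\varrho(s)\varrho(s+t)\dd s$. The function $F$ is even. It satisfies $F''(t)+kF(t)=bF'(\tau-t)$ on $[0,\tau]$, with $F'(0)=0$ and $F'''(0+)=\frac12$. Applying the equation twice shows that $F$ is a sum of sinusoids of frequencies $\nu_\pm$. Substitution leaves only the combinations of $\cos(\frac\pi4+\nu_+(t-\frac\tau2))$ and $\cos(\frac\pi4-\nu_-(t-\frac\tau2))$. The two conditions at zero determine the coefficients, and $\int g^2=-F''(0)$ gives (\ref{phi}). The case $\tau=0$ follows by continuity.

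For instance, let $k=1$ and $b=0.45$, so that $\nu_+=5/4$ and $\nu_-=4/5$. Then (D) holds exactly for
\[
\tau\in[0,2\pi/5)\cup(15\pi/8,2\pi).
\]
At $\tau=1$ we have $\Phi\approx4.364$, and at $\tau=6$ we have $\Phi\approx13.68$. The thresholds $\sigma=\Phi^{-1/2}$ for robust almost sure synchronization are about $0.479$ and $0.270$, respectively. The follower on its own synchronizes almost surely up to these thresholds and slightly beyond them.

By contrast, (\ref{shang}) forces $\tau<0.17$ here, whatever $\sigma$, $P$ and $Q$ are. Indeed, $A_0$ is skew-symmetric and $A_1$ has rank one, so
\[
2\lambda_{\min}(Q)\le\tr Q=-2\tr(PA_1)\le2\|PA_1\| .
\]
Thus (\ref{shang}) requires $32\tau^2(1+b^2)<1$.

Second, formula (\ref{phi}) covers two classes of networks of arbitrary size. Assume (D). If the follower graph is acyclic, then $\Gamma$ is triangular in a suitable order, and
\[
R=\max_i\Big(\sum_{j=0}^n\sigma_{ij}\Big)^2\,\Phi\Big(\sum_{j=0}^na_{ij}\Big).
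\]
If $M$ is symmetric and $N=\sigma M$, then $h$ is symmetric, and the row sums of $\Gamma$ are the diagonal entries of $\sigma^2M^2\Phi(M)$. Suppose also that the symmetries of the weighted graph act transitively on the followers. Then these entries are equal, and
\[
R=\frac{\sigma^2}n\sum_{i=1}^n\lambda_i^2\,\Phi(\lambda_i),
\]
where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $M$.

\section{Conclusion}

For the oscillator network of \cite{Shang}, the smallness condition (\ref{shang}) can be replaced by $R\le1$, and no larger constant works for all networks. The strict inequality $R<1$ is necessary and sufficient for almost sure synchronization to survive all small extensions. Any range of almost sure synchronization beyond the mean square threshold can thus be destroyed by an arbitrarily small extension with six new oscillators. We have not computed the size of that range for a fixed network, and we do not know whether fewer than six oscillators suffice. These questions, and the case of switching graphs, are left for further work.

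\end{document}
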